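# Boosting Random Forests by Refitting Residuals: Exact Error Rates and Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to debias a random forest is to fit another forest to its residuals and add the two. We determine how this procedure changes the rate of convergence for totally randomized trees (Extra-Trees with one candidate feature) and for centered trees. For every fixed number of stages, tree depth and Hölder smoothness, we obtain upper and lower bounds on the mean squared error that match up to logarithmic factors. Each additional forest strictly improves the exponent. For centered forests and Lipschitz functions, the exponent increases to the minimax value. For totally randomized forests and infinitely smooth problems, it increases to the parametric value. All stages use the same sample, and the features may have any smooth positive density. The main step shows that a forest leaves a residual that is smooth as well as small, up to the boundary. We also obtain confidence intervals for the regression function, and show that a rough feature density can eliminate the improvement.

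**MSC subject classifications:** Primary 62G08; secondary 62G20, 62G15.

**Keywords:** Random forest, boosting, bias correction, Extra-Trees, rates of convergence.

## 1. Introduction

Random forests (Breiman, 2001a) and Extra-Trees (Geurts, Ernst and Wehenkel, 2006) are among the most widely used methods for nonparametric regression. Averaging randomized trees reduces variance. However, the trees are identically distributed, so none of them corrects the systematic error of the others.

A simple remedy is to train a second forest on the residuals of the first, and possibly to repeat this a few times. The idea goes back to iterated bagging (Breiman, 2001b). It was developed for forests by Zhang and Lu (2012) and by Ghosal and Hooker (2021), who call the two-stage estimator the *one-step boosted forest* and report nearly universal gains in accuracy. Their evidence for bias reduction is empirical. Their central limit theorem is centered at the mean of the estimator, and assumes that the first-stage noise has a negligible effect on the second stage. It has remained open whether a fixed number of residual forests improves the *rate* of convergence, and by how much.

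Residual fitting is well understood for classical smoothers. Twicing (Tukey, 1977) and $L_2$ boosting raise the order of the bias for splines and kernel estimators (Bühlmann and Yu, 2003; Park, Lee and Ha, 2009). For midpoint trees, Hang et al. (2021) replace the boosting iteration by a penalized risk minimizer and obtain the rate $n^{-1/(2+d\log 2)}$ for continuously differentiable functions. Recently, Mahler (2026) proved polynomial lower bounds for uniformly split forests under every deterministic affine correction. He showed that a joint ridge fit of all nodes does better, and listed a second ensemble fitted to the residuals among the corrections left unstudied.

Much more is known for a single forest. Following Biau (2012), Klusowski (2021) found the sharp exponent of the centered forest, which falls short of the minimax exponent. Arlot and Genuer (2014) computed the bias of forests with uniform cuts. Both kinds of trees produce highly elongated cells (Bettinger, Portier and Saumard, 2026), so these forests do not behave like kernels with one bandwidth. Minimax rates have been obtained by changing the construction, using Mondrian partitions and their jackknife combinations (Mourtada, Gaïffas and Scornet, 2020; Cattaneo, Klusowski and Underwood, 2023), or balanced splits with polynomial leaves (Zhang, Ji and Bradic, 2024).

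We settle the rate question for totally randomized and centered forests, keeping the base learner unchanged. With $m$ stages and the best depth, the worst-case error is $n^{-\alpha_m}$ up to logarithms, where $\alpha_m$ is explicit and $\alpha_1<\alpha_2<\cdots$. For example, take five uniform features and any nonconstant infinitely smooth regression function. A totally randomized forest has exponent $0.268$. One residual forest raises it to $0.423$, and another raises it to $0.524$.

Our results also explain the gain. The bias of one forest is a moment of the side length of a random cell, and rare long cells dominate that moment. With $m$ stages, the smoothness is divided into $m$ portions, and the bias becomes a product of $m$ moments. To iterate in this way, we must show that the residual stays smooth although every tree is discontinuous. For uniform cuts, this follows from an algebraic property: averaging over a cut preserves the degree of a symmetric polynomial in the endpoints of the cell.

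To our knowledge, these are the first sharp rates for a fixed number $m\ge2$ of boosted forests. They concern fixed dimension and trees grown without resampling, with splits that do not use the responses. They do not cover CART splits.

## 2. Boosting with random forests

We observe $Y_i=f(X_i)+\epsilon_i$ for $i=1,\dots,n$, where $X_i\in[0,1]^d$ and $d\ge2$. Fix $s>0$ and $M\ge2$, and let $k$ be the largest integer strictly below $s$. The norm $\|g\|_{C^s}$ is the maximum of the sup norms of the partial derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$.

**Assumption 2.1.** The $X_i$ are i.i.d. with a density $p$ satisfying $p\ge1/M$ and $\|p\|_{C^s}\le M$. The errors are i.i.d., independent of the features, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 2.2.** The regression function satisfies $\|f\|_{C^s}\le M$.

The number of stages $m$ is fixed. Unless indicated otherwise, positive constants $c,C,n_0$ depend only on $d,s,M,m,\sigma$. We write $a\asymp_{\log}b$ if $(\log n)^{-C}\le a/b\le(\log n)^C$ for $n\ge n_0$. For a box $A$, let $|A|$ be its volume and $N(A)$ its number of observations. For $x\in[0,1]$, put $h(x)=\sqrt{x(1-x)}$.

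### 2.1. Review of totally randomized and centered forests

A tree starts from $[0,1]^d$ and has maximal depth $L\ge1$. At each node, a feature is chosen uniformly at random and is cut by one of two rules.

* **Rule T (totally randomized).** The cut is uniform between the smallest and largest observed values of the feature in the node. A node with one observation is a leaf.
* **Rule C (centered).** The cut is at the midpoint of the side. If a child would be empty, the node is a leaf.

Rule T is the one-candidate Extra-Trees rule. Rule C gives the usual centered tree whenever that tree has no empty leaf.

Let $\hat A(x)$ be the leaf containing $x$, and let $\mathbb E_\Theta$ average over the randomization of the tree. The forest prediction is $w(x)^\top Y$, where
$$w_i(x)=\mathbb E_\Theta\frac{\mathbf 1\{X_i\in\hat A(x)\}}{N(\hat A(x))}.$$
We write $\hat Sg(x)=\sum_iw_i(x)g(X_i)$.

The analysis also uses an *ideal tree*, which ignores the data and always reaches depth $L$. Its cuts are uniform on the whole side under rule T and at the midpoint under rule C. Let $A_t(x)$ be its cell at depth $t$, and define
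$$Sg(x)=\mathbb E_\Theta\frac{\int_{A_L(x)}gp}{\int_{A_L(x)}p}.$$
The operator $S$ is an average of orthogonal projections in $L^2(p)$, so it is self-adjoint. For every $x$, the numbers $(K_1,\dots,K_d)$ of cuts along each feature on the path to $A_L(x)$ are multinomial, with $L$ trials and equal probabilities.

### 2.2. The boosted forest

**Algorithm 1 ($m$-stage boosted forest).**

1. Set $F_0=0$.
2. For $k=1,\dots,m$, fit a forest to the current residuals and add it:
$$F_k(x)=F_{k-1}(x)+\sum_{i=1}^nw_i(x)\{Y_i-F_{k-1}(X_i)\}.$$
3. Return $F_m$.

Thus $F_1$ is the ordinary forest and $F_2$ is the one-step boosted forest. There is no shrinkage or sample splitting.

## 3. Theoretical results

Our goal is to determine the mean squared error
$$\mathcal R_m(L;f,p)=\mathbb E\int(F_m-f)^2p.$$
We treat the variance, the population bias and the effect of the random design in turn. The bounds use the following quantities.

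| | $\rho(\theta)$ | $\kappa(\eta)$ | $s_*$ | $\nu$ | $z_*$ |
|---|---|---|---|---|---|
| Rule T | $1-\dfrac{\theta}{d(2+\theta)}$ | $\dfrac2{2-\eta}$ | $s$ | $\log(16/9)$ | $3/2$ |
| Rule C | $1-\dfrac{1-2^{-\theta}}d$ | $2^\eta$ | $\min(s,1)$ | $\log2$ | $1/\log2$ |

For a uniform test point, $\rho(\theta)^L$ is the $\theta$th moment of a side of its ideal cell. Note that $\nu=2\log\kappa(1/2)$ and $1/z_*=(\log\kappa)'(1/2)$. Define
$$\theta_m=\min(s_*/m,\,2),\qquad \beta_m=-2m\log\rho(\theta_m),\qquad v(n,L)=\min_{0\le\eta\le1/2}n^{-2\eta}\kappa(\eta)^{2L}.$$

The first lemma shows that refitting changes the variance by at most a constant factor. It uses the operator form of $L_2$ boosting of Bühlmann and Yu (2003). Let $H$ be the matrix with rows $w(X_i)^\top$.

**Lemma 3.1.** *We have $F_m(x)=w^{(m)}(x)^\top Y$, where $w^{(m)}(x)=\sum_{k=0}^{m-1}(I-H)^kw(x)$. At every $x$,*
$$\|w\|_2\le\|w^{(m)}\|_2\le m\|w\|_2,\qquad\|w^{(m)}\|_\infty\le2^m\|w\|_\infty.$$
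*If each stage instead averages $B$ independent trees, the resulting estimator satisfies $\sup_x\mathbb E(F_m^B(x)-F_m(x))^2\le C/B$.*

The central part of the analysis concerns the bias. For $q=1,2,4,\dots$, let $\mathcal V_q$ be the polynomials of total degree at most $q$ under rule T. Under rule C, let it be the functions that are constant on dyadic cubes of side $1/q$. For $t>0$, define
$$\|g\|_{(t)}=\|g\|_\infty+\sup_q\,q^t\inf_{g'\in\mathcal V_q}\|g-g'\|_\infty.$$
The next lemma says that a stage can spend $\theta$ units of smoothness to gain a factor $\rho(\theta)^L$, while retaining the rest.

**Lemma 3.2.** *Under Assumption 2.1, let $0<\theta\le\min(2,s_*)$. With constants also depending on $t$ and $\theta$,*
$$\|(I-S)g\|_{(t)}\le C\rho(\theta)^L\|g\|_{(t+\theta)}\quad(0<t\le s_*-\theta),$$
$$\|(I-S)g\|_\infty\le CL\rho(\theta)^L\|g\|_{(\theta)}.$$

Iterating this bound gives the correct order of the bias.

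**Theorem 3.3.** *Under Assumptions 2.1 and 2.2,*
$$\|(I-S)^mf\|_\infty\le CL\,e^{-\beta_mL/2}.$$
*If $p\equiv1$, then for each $L$ some $f$ satisfying Assumption 2.2 has*
$$\|(I-S)^mf\|_{L^2}\ge cL^{-m}e^{-\beta_mL/2}.$$
*Under rule T with $p\equiv1$, every nonconstant continuous $f$ satisfies $\|(I-S)^mf\|_{L^2}\ge c_f\,\rho(2)^{mL}$ for some $c_f>0$.*

We next pass from the ideal tree to the actual one. The error caused by the random design is
$$e_m=(I-\hat S)^mf-(I-S)^mf.$$

**Lemma 3.4.** *Suppose that Assumption 2.2 holds and the $X_i$ are i.i.d. with $1/M\le p\le M$. For $n\ge n_0$ and each $L$, there is an event $\mathcal E$, determined by the features and of probability at least $1-1/n$, on which the following hold.*

*(i) If $L\le3\log n$, then for all $x\in(0,1)^d$,*
$$\|w(x)\|_2^2+e_m(x)^2\le(\log n)^C\,v(n,L)\prod_jh(x_j)^{-1}.$$

*(ii) If $0<\delta<1/2$ and $n\ge n_0(\delta)$, then for all $x\in[\delta,1-\delta]^d$,*
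$$\|w(x)\|_2^2\ge(\log n)^{-C}v(n,L).$$

We can now state the main result. Suprema over $(f,p)$ refer to Assumptions 2.1 and 2.2.

**Theorem 3.5.** *Under either rule, uniformly over all depths $L\ge1$,*
$$\sup_{f,p}\mathcal R_m(L;f,p)\asymp_{\log}e^{-\beta_mL}+v(n,L).$$
*The lower bound already holds with $p\equiv1$.*

To optimize the depth, put
$$V(z)=\max_{0\le\eta\le1/2}2\{\eta-z\log\kappa(\eta)\}.$$
Let $z_m$ be the unique positive solution of $\beta_mz=V(z)$, and set $\alpha_m=\beta_mz_m$.

**Corollary 3.6.** *Under either rule,*
$$\inf_L\sup_{f,p}\mathcal R_m(L;f,p)\asymp_{\log}n^{-\alpha_m},$$
*and $L=\lceil z_m\log n\rceil$ attains this rate. Moreover:*

*(i) The sequence $\alpha_m$ is strictly increasing.*

*(ii) We have $\alpha_m=\beta_m/(\beta_m+\nu)$ under rule C. The same formula holds under rule T whenever $\beta_m\ge2/3-\nu\approx0.091$.*

*(iii) As $m\to\infty$, $\alpha_m$ tends to $2s_*/(2s_*+d)$ under rule C and to $s/(s+\nu d)$ under rule T.*

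*(iv) Under rule T with $s\ge2m$, we have $\beta_m=m\beta_1$. If also $p\equiv1$, every fixed nonconstant $f\in C^s$ satisfies $\inf_L\mathcal R_m(L;f,p)=n^{-\alpha_m+o(1)}$.*

The exponents for $d=5$ are as follows.

| | $m=1$ | $m=2$ | $m=3$ | $m=5$ | $m\to\infty$ | Minimax |
|---|---|---|---|---|---|---|
| Rule C, $s=1$ | 0.233 | 0.258 | 0.267 | 0.275 | 0.286 | 0.286 |
| Rule T, $s=2$ | 0.268 | 0.324 | 0.348 | 0.371 | 0.410 | 0.444 |
| Rule T, $f,p\in C^\infty$ | 0.268 | 0.423 | 0.524 | 0.647 | 1 | 1 |

For rule C with $m=s=1$, we recover the exponent that Klusowski (2021) proved unimprovable for a single forest. One refit exceeds it, and a fixed number of refits comes arbitrarily close to the minimax exponent $2/(d+2)$.

For rule T and $s\ge2$, $\beta_1$ is the bias exponent of Arlot and Genuer (2014). Part (iv) shows that the improvement holds for every sufficiently smooth nonconstant function, and not only in the worst case. For the bilinear signal of Mahler (2026) with $d=5$, his affinely corrected forests have exponent at most $0.301$, and his upper bound for the joint ridge fit has exponent $2/3$. Two stages give $0.423$, and six give $0.687$.

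By Lemma 3.1, $B\ge n^{\alpha_m}$ trees per stage suffice to attain these rates.

## 4. Takeaways for inference and for irregular designs

Slightly deeper trees make the bias negligible. This gives inference for $f(x)$ itself, without an assumption on how noise passes between the stages.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, suppose that $L/\log n\to z$, where $(\beta_m+\nu)^{-1}<z<z_*$. Put $\hat\sigma^2=n^{-1}\sum_i(Y_i-F_m(X_i))^2$. For every $x\in(0,1)^d$,*
$$\frac{F_m(x)-f(x)}{\hat\sigma\|w^{(m)}(x)\|_2}\ \Rightarrow\ \mathcal N(0,1),\qquad \|w^{(m)}(x)\|_2=n^{-(1-\nu z)/2+o_P(1)}.$$

The range of $z$ is always nonempty under rule C. Under rule T, it is nonempty if, for example, $s\ge2m$ and $m\ge d/10$. Whenever it is nonempty, the Gaussian interval has asymptotically exact coverage, and its length exponent can be taken arbitrarily close to $\alpha_m/2$.

Some regularity of the feature density is necessary for these gains.

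**Proposition 4.2.** *Consider rule C with $s=1$ and $f(x)=x_1$. If the supremum is taken over all densities with $1/2\le p\le3/2$, then for every fixed $m$,*
$$\inf_L\sup_p\mathcal R_m(L;f,p)\asymp_{\log}n^{-\alpha_1}.$$

## 5. Conclusion

For totally randomized and centered forests, refitting residuals reduces the bias by a power of the sample size and increases the variance by only a constant factor. We determined the resulting exponent for every fixed number of stages and obtained valid confidence intervals. The improvement relies on the residual remaining regular, which can fail for rough designs. Whether an analogous property holds for response-dependent splits remains open.

## 6. Proof of theoretical results

### 6.1. Additional lemmas

We use three classical facts (Timan, 1963).

* **Jackson's theorem.** A $C^s$ function $g$ on a cube is uniformly within $Cq^{-s}\|g\|_{C^s}$ of a polynomial of degree $q$.
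* **Bernstein's inequality.** A trigonometric polynomial of degree $q$ satisfies $\|g'\|_\infty\le q\|g\|_\infty$. For an algebraic polynomial on an interval, this gives $|g'|\le Cq\|g\|_\infty$ on a fixed interior subinterval.
* **Markov's inequality.** A polynomial of degree $q$ on $[0,1]$ satisfies $\|g'\|_\infty\le2q^2\|g\|_\infty$.

Consider the ideal path of a fixed point under rule T. Suppose that the side being cut is $[a,b]$ and the point has coordinate $x$. Call $\ell=x-a$ and $r=b-x$ the *arms*. A uniform cut can be generated as follows. Draw a multiplier $U$ uniformly on $[0,1]$. Independently of $U$, select the left arm with probability $\ell/(\ell+r)$ and the right arm otherwise. Multiply the selected arm by $U$.

Let $\mathcal U$ denote all features and multipliers on the path. For a side with multipliers $U_1,\dots,U_K$, define
$$W=\prod_{t=1}^KU_t,\qquad\Lambda=4+\sum_{t=1}^KU_t^{-1}U_{t+1}\cdots U_K.$$
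We add a subscript $j$ when the feature matters. The next lemma is a conditional form of moment calculations of Arlot and Genuer (2014).

**Lemma 6.1.** *The final side satisfies $b-a\ge2h(x)\sqrt W$ and*
$$\mathbb E[a+b-2x\mid\mathcal U]=(1-2x)W,\qquad \mathbb E[(b-a)^2\mid\mathcal U]\le W^2+h(x)^2W\Lambda.\tag{1}$$
*For $0<\theta\le2$,*
$$\mathbb EW^{\theta/2}=\rho(\theta)^L,\qquad\mathbb E[W^{\theta/2}\Lambda]\le C_\theta\,\rho(\theta)^L.\tag{2}$$

*Proof.* Each cut multiplies $\ell r$ by $U$. Hence finally $\ell r=h(x)^2W$, and $b-a\ge2\sqrt{\ell r}$ gives the first claim.

Put $Z=r-\ell$, and let $Z'$ be its value after one more cut. Averaging over the choice of arm gives
$$\mathbb EZ'=\frac{\ell(r-U\ell)+r(Ur-\ell)}{\ell+r}=UZ,$$
$$\mathbb EZ'^2=\frac{\ell(r-U\ell)^2+r(Ur-\ell)^2}{\ell+r}=U^2Z^2+(1-U)^2\ell r.$$
Iterate from $Z=1-2x$, bound $(1-U)^2$ by one, and use $(b-a)^2=Z^2+4\ell r$. This proves (1).

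Put $\gamma=\theta/2$. Given $K$, we have $\mathbb EW^\gamma=(1+\gamma)^{-K}$. The $t$th summand of $\Lambda$ contributes
$$(1+\gamma)^{-(t-1)}\gamma^{-1}(2+\gamma)^{-(K-t)}$$
to $\mathbb E[W^\gamma\Lambda]$. These terms have a geometric sum bounded by $C_\theta(1+\gamma)^{-K}$. Averaging over $K\sim\mathrm{Bin}(L,1/d)$ proves (2). ∎

The following is a standard type of weighted Taylor estimate.

**Lemma 6.2.** *Let $G$ be a polynomial of degree at most $q$ with $|G|\le1$ on $[0,1]^{2d}$. For an interior point $y$ and any $y'$ in this cube,*
$$|G(y')-G(y)-\nabla G(y)\cdot(y'-y)|\le Cq^2\sum_i\frac{(y_i'-y_i)^2}{h(y_i)^2}.$$

*Proof.* Write $y_i=(1-\cos\phi_i)/2$, and let $y_i'$ correspond to the angle $\phi_i+\delta_i$, with both angles in $[0,\pi]$. Taylor's formula in the angles and Bernstein's inequality give
$$G(y')-G(y)=\sum_i\partial_iG(y)\,h(y_i)\delta_i+O\Big(q^2\sum_i\delta_i^2\Big).$$
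We have $y_i'-y_i=h(y_i)\delta_i+O(\delta_i^2)$, and $|\partial_iG|\le2q^2$ by Markov's inequality. Finally, concavity of the sine gives $|y_i'-y_i|\ge h(y_i)|\delta_i|/2$. ∎

We now consider functions $G(A)$ of boxes, including single points. Under rule T, write $A=\prod_j[a_j,b_j]$. Let $\mathcal G_q$ consist of the polynomials in $(a,b)$ of total degree at most $q$ that are symmetric under each exchange $a_j\leftrightarrow b_j$. Under rule C, consider only dyadic boxes and points. Let $\mathcal G_q$ consist of the functions that depend only on the smallest union of dyadic cubes of side $1/q$ containing $A$. In both cases, define
$$DG(x)=\mathbb E\,G(A_L(x))-G(\{x\}).$$

**Lemma 6.3.** *If $G\in\mathcal G_q$ and $0<\theta\le2$, then $DG\in\mathcal V_q$ and*
$$\|DG\|_\infty\le C_\theta\,q^\theta\rho(\theta)^L\|G\|_\infty.$$

*Proof.* Assume $\|G\|_\infty=1$. Under rule C, the difference $G(A_L(x))-G(\{x\})$ depends only on $(K_j)$ and the dyadic cube of side $1/q$ containing $x$. It vanishes unless $2^{K_j}<q$ for some $j$. This event has probability at most $dq^\theta\mathbb E2^{-\theta K_1}=dq^\theta\rho(\theta)^L$.

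Now consider rule T. Allow $G$ to be a polynomial in $(x,a,b)$ with the same symmetries, and display only the endpoints of the side being cut. Averaging one cut, given its multiplier, replaces $G$ by
$$\frac{(x-a)\,G(x+U(a-x),\,b)-(x-b)\,G(a,\,x+U(b-x))}{b-a}.\tag{3}$$
The numerator is antisymmetric in $(a,b)$ and has degree at most $q+1$. It is therefore divisible by $b-a$, with a symmetric quotient of degree at most $q$. The symmetries in the other sides are retained. Backward induction along the path shows that $\mathbb EG(A_L(x))$ is a polynomial of degree at most $q$. This argument is valid for every integer $q\ge0$.

By Bernstein's inequality, $\|DG\|_\infty$ is at most twice the maximum of $|DG|$ over points whose angles lie in $[1/(2dq),\pi-1/(2dq)]$. We may thus assume $h(x_j)\ge c/q$ for all $j$.

Let $\Omega=\{q^2W_j\le1\text{ for all }j\}$, which is determined by $\mathcal U$. By (2), its complement contributes at most $2dq^\theta\rho(\theta)^L$ to $|DG(x)|$.

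On $\Omega$, expand $G$ at $(a,b)=(x,x)$. By symmetry, the linear term is $\sum_j\partial_{a_j}G(x,x)(a_j+b_j-2x_j)$. By (1) and Markov's inequality, its expectation on $\Omega$ has absolute value at most
$$2\sum_j\mathbb E[q^2W_j\mathbf 1_\Omega]\le2\sum_j\mathbb E(q^2W_j)^{\theta/2}.$$
By Lemma 6.2 and (1), the remainder contributes at most
$$C\sum_j\mathbb E[(q^4W_j^2+q^2W_j\Lambda_j)\mathbf 1_\Omega]\le C\sum_j\mathbb E[(q^2W_j)^{\theta/2}\Lambda_j].$$
Applying (2) completes the proof. ∎

We also need uniform concentration over boxes, in the spirit of Wager and Walther (2015).

**Lemma 6.4.** *Suppose $1/M\le p\le M$, and fix a family of at most $n^C$ bounded functions. There is $\tau=C'\log n\ge1$ such that the following holds with probability at least $1-1/n$. For every box with $n|A|\ge\tau$ and every $g$ in the family,*
$$cn|A|\le N(A)\le Cn|A|,\qquad \left|\frac{\sum_{X_i\in A}g(X_i)}{N(A)}-\frac{\int_Agp}{\int_Ap}\right|\le C\|g\|_\infty\sqrt{\frac\tau{n|A|}}.$$

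*Proof.* Add the constant function to the family and split each function into positive and negative parts. Bernstein's concentration inequality and a union bound give
$$\Big|\sum_{X_i\in A}g(X_i)-n\int_Agp\Big|\le C\|g\|_\infty\big(\sqrt{n|A|\log n}+\log n\big)$$
for all boxes with corners on the grid of mesh $1/n$. Every box lies between two grid boxes whose volumes differ by at most $C/n$, with the inner one possibly empty. The bound therefore extends to all boxes. Choose $C'$ large and take ratios. ∎

### 6.2. Proof of Lemma 3.1

The residual vector after $k$ stages is $(I-H)^kY$, which gives the formula for $w^{(m)}$. Each tree acts on the sample as an orthogonal projection. Hence $H$ is symmetric with spectrum in $[0,1]$, and on this interval $1\le\sum_{k<m}(1-\lambda)^k\le m$. Also, $H$ is a stochastic matrix, so $\|I-H\|_{\infty\to\infty}\le2$. These facts give the norm bounds.

With finite forests, each residual is a linear combination of the responses. Its coefficients are independent of the errors and have $\ell_1$ norm at most $2^m$. Its second moment given the features is therefore bounded by $C$, and so is that of each tree's prediction.

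The difference $\Delta_k=F_k^B-F_k$ equals $(I-\hat S)\Delta_{k-1}$ plus an average of $B$ terms that are independent and centered given the data and the earlier trees. Put $t_k=\sup_x\mathbb E[\Delta_k(x)^2\mid X_1,\dots,X_n]^{1/2}$. Minkowski's inequality gives $t_k\le2t_{k-1}+C/\sqrt B$, with $t_0=0$. ∎

### 6.3. Proof of Lemma 3.2

Define $\|G\|_{(t)}$ for functions of boxes by replacing $\mathcal V_q$ with $\mathcal G_q$. Products of two elements of $\mathcal V_q$ lie in $\mathcal V_{2q}$, and likewise for $\mathcal G_q$. Both norms are therefore submultiplicative up to a constant. By Jackson's theorem under rule T, and by step approximation under rule C,
$$\|g\|_{(t)}\le C\|g\|_{C^s}\qquad(0<t\le s_*).\tag{4}$$

Let $\bar g(A)$ be the Lebesgue mean of $g$ on $A$. With $\circ$ denoting the coordinatewise product,
$$\bar g(A)=\int_{[0,1]^d}g(a+u\circ(b-a))\,du.$$
This map sends $\mathcal V_q$ into $\mathcal G_q$ and does not increase the sup norm. Hence $\|\bar g\|_{(t)}\le\|g\|_{(t)}$.

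We also have $\|1/\bar p\|_{(s_*)}\le C$. Under rule T, the function $1/\bar p$ is symmetric and has bounded $C^s$ norm on $[0,1]^{2d}$. Apply Jackson's theorem and symmetrize the approximating polynomial. Under rule C, approximate $p$ within $Cq^{-s_*}$ by $p_q\in\mathcal V_q$ with $p_q\ge1/M$, and use $1/\bar p_q\in\mathcal G_q$.

Set $G=\overline{gp}/\bar p$. Then $DG=(S-I)g$, and $\|G\|_{(t+\theta)}\le C\|g\|_{(t+\theta)}$ for $0\le t\le s_*-\theta$. Normalize $\|g\|_{(t+\theta)}=1$. Differences of successive approximants give a uniformly convergent expansion
$$G=\sum_{i\ge0}G_i,\qquad G_i\in\mathcal G_{2^i},\qquad\|G_i\|_\infty\le C2^{-i(t+\theta)}.$$
By Lemma 6.3 and the trivial bound $\|DG_i\|_\infty\le2\|G_i\|_\infty$,
$$DG_i\in\mathcal V_{2^i},\qquad\|DG_i\|_\infty\le C2^{-it}\min\{\rho(\theta)^L,2^{-i\theta}\}.$$
For $t>0$, summing the series and its tails proves the first assertion. For $t=0$, the sum is at most $CL\rho(\theta)^L$. ∎

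### 6.4. Proof of Theorem 3.3

Write $\theta=\theta_m$. Since $m\theta\le s_*$, (4) gives $\|f\|_{(m\theta)}\le C$. Apply the first bound of Lemma 3.2 with $t=(m-1)\theta,\dots,\theta$, and then the second bound. This proves the upper bound. From now on, $p\equiv1$.

*Rule C.* Let $R_k$ be the $k$th Rademacher function, equal to $\pm1$ according to the $k$th binary digit. Then $R_{k+1}(x_1)$ is an eigenfunction of $I-S$ with eigenvalue $\mathbb P(K_1\le k)$.

Take $f=c2^{-ks}\sin(2^{k+1}\pi x_1)$ if $s<1$, and $f=x_1$ otherwise. Its inner product with this eigenfunction has absolute value at least $c2^{-ks_*}$. By self-adjointness,
$$\|(I-S)^mf\|_{L^2}\ge c\{2^{-k\theta}\mathbb P(K_1\le k)\}^m.$$
For some $k\le L$, the expression in braces is at least $\mathbb E2^{-\theta K_1}/(L+1)=\rho(\theta)^L/(L+1)$.

*Rule T.* Let $Q_k$ be the Legendre polynomial on $[0,1]$ with $Q_k(0)=1$, and put $\psi_k(w)=w^{-1}\int_0^wQ_k$. The one-dimensional forest operator with $K$ cuts is self-adjoint, and by (3) it does not increase the degree of a polynomial. Hence each $Q_k$ is an eigenfunction. This is the argument used for Durrmeyer operators by Derriennic (1981); the forest eigenfunctions of degree at most two appear in Mahler (2026).

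At $x=0$ the cell is $[0,W]$, so the eigenvalue is $\mathbb E[\psi_k(W)\mid K]$. Conditioning on $(K_j)$ shows that $\prod_jQ_{k_j}(x_j)$ is an eigenfunction of $S$ with eigenvalue $\mathbb E\prod_j\psi_{k_j}(W_j)$.

For $k\ge1$, we have $|Q_k|<1$ on $(0,1)$ and $Q_k'(0)<0$. Thus $1-|\psi_k(w)|\ge c_kw$ on $[0,1]$. A nonconstant $f$ has a nonzero coefficient on a product with some $k_j\ge1$. The corresponding eigenvalue of $I-S$ is at least $c_{k_j}\mathbb EW_j=c_{k_j}\rho(2)^L$. This proves the last assertion, and also the worst-case bound when $s\ge2m$.

Suppose now that $s<2m$, so $\theta=s/m$. Fix a nonzero smooth function $\chi\ge0$ supported in $[1/3,2/3]$. Theorems 7.3.3 and 8.21.2 of Szegő (1975) give
$$|Q_k(x)|\le C\{kh(x)\}^{-1/2},\qquad\int\chi Q_k^2\ge c/k\quad\text{for large }k.$$
The first bound and Bernstein's inequality show that the $i$th derivative of $k^{1/2}Q_k$ is $O(k^i)$ on $[1/3,2/3]$. Hence
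$$f(x)=ck^{1/2-s}\chi(x_1)Q_k(x_1)$$
satisfies Assumption 2.2. Since $\|Q_k\|_{L^2}^2=1/(2k+1)$, its coefficient on the normalized $Q_k(x_1)$ is at least $ck^{-s}$.

The first bound also gives $|\psi_k(w)|\le C(k^2w)^{-1/4}$. For a large integer constant $C_0$ and $k\ge C_0$, we conclude that
$$\|(I-S)^mf\|_{L^2}\ge c\{k^{-\theta}\mathbb P(k^2W_1>C_0^2)\}^m.$$
Finally, for every integer $J\ge0$,
$$\rho(\theta)^L=\mathbb EW_1^{\theta/2}\le\sum_{i=0}^J2^{-i\theta}\mathbb P(W_1>4^{-i-1})+2^{-J\theta}.$$
Choose $J\le CL$ so that the last term is at most $\rho(\theta)^L/2$. Some summand is then at least $c\rho(\theta)^L/L$. Taking $k=C_02^{i+1}$ for this $i$ completes the proof. ∎

### 6.5. Proof of Lemma 3.4

For $0\le\eta\le1$, define
$$u_\eta(x)=n^{-\eta}\kappa(\eta)^L\prod_j\{2h(x_j)\}^{-\eta}.$$
Then
$$\mathbb E(n|A_t(x)|)^{-\eta}\le u_\eta(x)\qquad(t\le L).\tag{5}$$
Under rule C this is immediate. Under rule T, it follows from the side bound in Lemma 6.1 and $\mathbb EU^{-\eta/2}=\kappa(\eta)$.

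Let $u=u_\eta$ for an $\eta$ attaining $v(n,L)$. Put $\tilde u=\min(1,u)$ and $g_k=(I-S)^kf$. Let $\mathcal E$ be the event of Lemma 6.4 for the family consisting of $\tilde u,g_0,\dots,g_{m-1}$ and the functions $(f-f(x_A))\mathbf 1_A$, where $A$ is a grid box with center $x_A$. We fix a design in $\mathcal E$. The remaining probabilities refer to the trees.

*Part (i).* Couple the actual and ideal paths of $x$, using the same features. Suppose both have reached $A_t$ and $n|A_t|>2\tau$. Under rule C, both children contain observations, so the paths continue together. Under rule T, the two slabs outside the observed range are empty, so each has volume below $\tau/n$. Use the ideal cut as the actual cut when it falls in the observed range, and redraw the actual cut otherwise.

In either case, the paths separate at $A_t$ with conditional probability at most $\min\{1,2\tau/(n|A_t|)\}$. If they separate there, both leaves lie in $A_t$. If they never separate and $n|A_L|\ge\tau$, Lemma 6.4 applies to their common leaf. Consequently, for each $g$ in the family,
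$$|(\hat S-S)g(x)|\le C\sqrt\tau\,\|g\|_\infty\sum_{t=0}^L\mathbb E\min\{1,(n|A_t|)^{-1/2}\}\le(\log n)^C\|g\|_\infty\tilde u(x).\tag{6}$$

By convexity, $\|w\|_2\le\mathbb EN(\hat A)^{-1/2}$ and $\|w\|_\infty\le\mathbb EN(\hat A)^{-1}$. The same coupling and (5) therefore give
$$\|w(x)\|_2\le(\log n)^Cu(x),\qquad\|w(x)\|_\infty\le(\log n)^Cu_{\eta'}(x)\quad(0\le\eta'\le1).\tag{7}$$

For $\eta\le1/2$, the mean of $y^{-\eta/2}$ over an interval $[a,b]$ containing $x$ is at most its mean over $[0,b]$, and hence at most $\frac43x^{-\eta/2}$. The function $h(y)^{-\eta}$ is comparable to $y^{-\eta/2}+(1-y)^{-\eta/2}$. Taking products and using the bounds on $p$, we obtain $Su\le Cu$. Together with (6) and $\hat S\tilde u\le1$, this yields
$$\hat S\tilde u\le(\log n)^C\tilde u.\tag{8}$$

The design errors satisfy
$$e_0=0,\qquad e_{k+1}=(I-\hat S)e_k+(S-\hat S)g_k.\tag{9}$$
The operator $\hat S$ preserves inequalities, and $\|g_k\|_\infty\le2^kM$. Induction using (6) and (8) gives $|e_m|\le(\log n)^C\tilde u$. With (7), this proves (i).

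*Part (ii).* Put $n'=n/\log^5n$. We will find $L'\le L$, $y\le\log n'$ and an event for the ideal path, of probability $P_0$, such that
$$P_0^2e^y/n\ge(\log n)^{-C}v(n,L).\tag{10}$$
On this event, $|A_{L'}|\le(\log n)^Ce^{-y}$, and both children of each of the first $L'$ cuts will have volume at least $\tau/n$.

Under rule C, $v(n,L)=\min(1,2^L/n)$. Take $L'=\min(L,\lfloor\log_2n'\rfloor)$, $y=L'\log2$ and $P_0=1$.

Under rule T, take
$$L'=\min(L,\lfloor2\log n'\rfloor),\qquad y=\min(2L'/3,\log n'),\qquad\eta'=2-L'/y\in[0,1/2].$$
Number the multipliers along the whole path, and put $\zeta_t=-\frac12\log U_t$. The sum $\Gamma=\sum_{t\le L'}\zeta_t$ is gamma distributed with shape $L'$ and rate 2. Stirling's formula gives
$$\mathbb P(y\le\Gamma\le y+1)\ge\frac c{\sqrt{L'}}\Big(\frac{2y}{L'}\Big)^{L'}e^{L'-2y}=\frac c{\sqrt{L'}}\kappa(\eta')^{L'}e^{-\eta'y}.\tag{11}$$
Either $\eta'=1/2$ or $e^y=n'$. Thus the square of (11), multiplied by $e^y/n'$, is at least $c\,v(n',L')/L'$. Moreover, $v(n',L')\ge c\,v(n,L)$. This is clear if $L'=L$. Otherwise, $\kappa(\eta)\ge e^{\eta/2}$ gives $v(n',L')\ge e^{-1/2}$, while $v(n,L)\le1$.

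Given $\Gamma\in[y,y+1]$, the ratios $\zeta_t/\Gamma$ are uniform spacings. For $L'\ge2$,
$$\mathbb P(\min_t\zeta_t\ge a\mid\Gamma)=(1-L'a/\Gamma)_+^{L'-1},\qquad\mathbb P(\zeta_t>a\mid\Gamma)=(1-a/\Gamma)_+^{L'-1}\le e^{-a/3}.$$
Since $\Gamma\ge L'/2$, all $\zeta_t$ lie in $[1/(8L'),\,3\log(4L')]$ with conditional probability at least $1/2$. For $L'=1$ this holds automatically. In that case, $1-U_t\ge c/L'$ and $\Lambda_j\le CL'^7$.

Condition further on $\mathcal U$. By (1), with probability at least $3/4$, every side satisfies $(b_j-a_j)^2\le CL'^7W_j$. With probability at least $3/4$, no cut selects an arm shorter than a fraction $1/(4L')$ of its side. Intersect all these events. The probability $P_0$ of the intersection is at least a quarter of the probability in (11), which proves (10).

On the intersection, the side bounds give
$$c_\delta e^{-y}\le|A_{L'}|\le(\log n)^Ce^{-y}.$$
Each discarded child has volume at least $c|A_{L'}|/L'^2\ge\tau/n$ for $n\ge n_0(\delta)$. The event therefore has the required properties.

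Under either rule, every cut on such a path has observations on both sides. Under rule C, the actual tree makes the same cuts. Under rule T, its cut density at each step is at least the ideal cut density, because the observed range is no longer than the side. The actual tree thus follows such a path with probability at least $P_0$, and its leaf is then contained in $A_{L'}$.

We finish by counting shapes, as in Lin and Jeon (2006). Round the sides of $A_{L'}$ up to powers of two. There are at most $C\log^dn$ possible outcomes. Take the most likely one, and let $A^*$ be the box centered at $x$ with these half-widths, intersected with the cube. Then
$$\sum_{X_i\in A^*}w_i(x)\ge\frac{cP_0}{\log^dn},\qquad N(A^*)\le Cn|A^*|\le(\log n)^Cne^{-y}.$$
The Cauchy–Schwarz inequality and (10) prove (ii). ∎

### 6.6. Proof of Theorem 3.5

Conditioning on the features gives
$$\mathcal R_m=\mathbb E\int\big\{(g_m+e_m)^2+\sigma^2\|w^{(m)}\|_2^2\big\}\,p.$$
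The integrand is bounded by a constant. Lemmas 3.1 and 3.4(ii), with $\delta=1/4$, give $\mathcal R_m\ge(\log n)^{-C}v(n,L)$.

Suppose $L\le3\log n$. Since $1/h$ is integrable and $\mathbb P(\mathcal E^c)\le1/n\le v(n,L)$, Lemma 3.4(i) gives
$$\mathcal R_m\le2\|g_m\|_{L^2(p)}^2+(\log n)^Cv(n,L).$$
Conversely,
$$\mathbb P(\mathcal E)\|g_m\|_{L^2(p)}^2\le2\mathcal R_m+2\mathbb E\big[\mathbf 1_{\mathcal E}\|e_m\|_{L^2(p)}^2\big]\le(\log n)^C\mathcal R_m.$$
We have shown that
$$\mathcal R_m(L;f,p)\asymp_{\log}\|(I-S)^mf\|_{L^2(p)}^2+v(n,L).\tag{12}$$
If $L>3\log n$, then $v(n,L)=1$, so both (12) and the theorem follow from the first paragraph. For $L\le3\log n$, combine (12) with Theorem 3.3. Note that (12) does not use the smoothness of $p$. ∎

### 6.7. Proof of Corollary 3.6

With $z=L/\log n$, the two terms in Theorem 3.5 are $n^{-\beta_mz}$ and $n^{-V(z)}$. The function $V$ is Lipschitz, starts at 1, and decreases strictly until it reaches zero. The best exponent is therefore attained at $z_m$, and rounding the depth costs a constant factor. It also follows that $\alpha_m$ is a strictly increasing function of $\beta_m$.

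We can write $\rho(\theta)=\mathbb E\xi^\theta$ for a nondegenerate random variable $\xi\in(0,1]$. Indeed, let $\xi=1$ with probability $1-1/d$. Otherwise, let $\xi=\sqrt U$ under rule T and $\xi=1/2$ under rule C. By the strict form of Lyapunov's inequality, $-\theta^{-1}\log\rho(\theta)$ is positive and strictly decreasing. Now
$$\beta_m=2(m\theta_m)\{-\theta_m^{-1}\log\rho(\theta_m)\}.$$
When $m$ increases, $m\theta_m$ does not decrease, $\theta_m$ does not increase, and at least one of them changes. This proves (i).

For $z\le z_*$, the maximum defining $V$ is attained at $\eta=1/2$, so $V(z)=1-\nu z$. This proves (ii).

As $m\to\infty$, $\beta_m$ tends to $\beta_\infty=2s_*\log2/d$ under rule C and to $\beta_\infty=s/d$ under rule T. Part (ii) then gives (iii) under rule C, and under rule T when $s/d\ge2/3-\nu$. The closed form in (iii) for rule T is restricted to this range, as it is in (ii). For smaller $s/d$, the limit is $sz/d$, where $z\in(3/2,2)$ solves
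$$sz/d=V(z)=2(2-z)-2z\log(2/z).$$

If $s\ge2m$ under rule T, then $\theta_m=\theta_1=2$. Part (iv) follows from (12) and the first and last assertions of Theorem 3.3. ∎

### 6.8. Proof of Theorem 4.1

In this proof, constants may also depend on $z$ and, where it is fixed, on $x$. For large $n$, we have $u=u_{1/2}$ and $v:=v(n,L)=n^{-1+\nu z+o(1)}$. Since $z(\beta_m+\nu)>1$, Theorem 3.3 gives $\|g_m\|_\infty\le n^{-c}\sqrt v$. We show that the design error is also negligible on $\mathcal E$.

Put $s_0=\min(s,1/2)$. The oscillation of $f$ on a box $A$ is at most $C(\operatorname{diam}A)^{s_0}$. If $n|A|\ge\tau$, then $A$ lies in a grid box of comparable diameter. Using the localized functions in the definition of $\mathcal E$, the coupling behind (6) gives
$$|(\hat S-S)f(x)|\le C\sqrt\tau\sum_{t=0}^L\mathbb E\big[(\operatorname{diam}A_t)^{s_0}\min\{1,(n|A_t|)^{-1/2}\}\big].\tag{13}$$
We bound each summand in two ways.

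First, use $(\operatorname{diam}A_t)^{s_0}\le\sum_j(b_j-a_j)^{s_0}$. After multiplication by $|A_t|^{-1/2}$, every side has a nonpositive exponent. The proof of (5) therefore bounds the summand by
$$Cn^{-1/2}\kappa_0^{\,t}\prod_j\{2h(x_j)\}^{-1/2},\qquad\kappa_0=\Big(1-\frac1d\Big)\kappa(1/2)+\frac1d\kappa(1/2-s_0).$$
Since $1<\kappa_0<\kappa(1/2)$, this is at most $n^{-c}u(x)$.

Second, $\mathbb E(\operatorname{diam}A_t)^2\le C\rho(2)^t$ uniformly in $x$. This is immediate under rule C and follows from Lemma 6.1 under rule T. Also $\mathbb E|A_t|^{-1/2}\le2^t$, since a uniform cut retains at least a fraction $U$ of the volume. The summand is thus at most $C\min(e^{-ct},2^tn^{-1/2})\le n^{-c}$.

It follows that $|(\hat S-S)f|\le n^{-c}\tilde u$ throughout the open cube. For $k\ge1$, Theorem 3.3 gives $\|g_k\|_\infty\le n^{-c}$, so (6) yields the same bound for $g_k$. By (8) and (9), $|e_m|\le n^{-c}\tilde u$.

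Now fix an interior $x$. Lemmas 3.1 and 3.4 give $\|w^{(m)}(x)\|_2\asymp_{\log}\sqrt v$ on $\mathcal E$. Hence the conditional bias is negligible relative to the conditional standard deviation.

Since $z<z_*$, the function $-\eta+z\log\kappa(\eta)$ has a negative derivative at $1/2$. Apply (7) with $\eta'$ slightly above $1/2$. Together with Lemma 3.1, this gives
$$\|w^{(m)}(x)\|_\infty/\|w^{(m)}(x)\|_2\le n^{-c}.$$
The errors are i.i.d. with finite variance, so Lindeberg's condition holds conditionally on the features, uniformly over designs in $\mathcal E$. This proves the limit with $\sigma$ in place of $\hat\sigma$.

Finally, Lemma 3.4(i) also holds at the sample points. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1n\sum_i(F_m(X_i)-f(X_i))^2\Big]\le(\log n)^Cv\to0.$$
The triangle inequality and the law of large numbers give $\hat\sigma\to\sigma$ in probability. ∎

### 6.9. Proof of Proposition 4.2

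For every admissible density,
$$\|(I-S)^mf\|_\infty\le2^{m-1}\|(I-S)f\|_\infty\le2^{m-1}\mathbb E2^{-K_1}=2^{m-1}\rho(1)^L.$$
By (12) and the optimization in Section 6.7, it suffices to find, for each $L$, a density with $\|(I-S)^mf\|_{L^2(p)}\ge cL^{-d}\rho(1)^L$. For bounded $L$, the uniform density works by Section 6.4. We may therefore let $L$ be large.

Choose $k=(k_1,\dots,k_d)$ to maximize $2^{-k_1}\mathbb P(K=k)$. The maximum is at least $\rho(1)^L/(L+1)^d$. The maximizer is a mode of the multinomial distribution with probabilities proportional to $(1,2,\dots,2)$. Hence $k_1/L\to1/(2d-1)<1/d$, and all $k_j\ge1$ for large $L$. Set
$$R=R_{k_1+1}(x_1),\qquad R'=\prod_{j\ge2}R_{k_j}(x_j),\qquad p=1+RR'/2.$$
Let $P_1=\mathbb P(K_1>k_1)$ and $P_2=\mathbb P(K_j\ge k_j\text{ for all }j\ge2)$. These events are disjoint because $\sum_jk_j=L$. Thus $P_1\to1$, $P_2\to0$ and $P_2\ge\mathbb P(K=k)$.

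The Lebesgue mean of $R$ on a leaf is $R$ on the first event and zero otherwise. The mean of $R'$ is $R'$ on the second event and zero otherwise. Hence $RR'$ has mean zero on every leaf. Since $Rp=R+R'/2$ and $R'p=R'+R/2$,
$$SR=P_1R+\tfrac12P_2R',\qquad SR'=\tfrac12P_1R+P_2R'.$$
The smaller eigenvalue on this span is $\lambda\sim3P_2/4$. Its eigenfunction is $\varphi=R'+aR$, where $P_1(a+1/2)=\lambda a$. In particular, $a\to-1/2$ and $|a+1/2|\sim3P_2/8$.

Since $f$ depends only on $x_1$,
$$\Big|\int f\varphi p\Big|=|a+1/2|\,\Big|\int fR\Big|\ge cP_22^{-k_1}.$$
The function $\varphi$ is uniformly bounded, so self-adjointness gives
$$\|(I-S)^mf\|_{L^2(p)}\ge c(1-\lambda)^mP_22^{-k_1}\ge cL^{-d}\rho(1)^L.\qquad∎$$

## References

Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

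Biau, G. (2012). Analysis of a random forests model. *J. Mach. Learn. Res.* 13.

Breiman, L. (2001a). Random forests. *Mach. Learn.* 45.

Breiman, L. (2001b). Using iterated bagging to debias regressions. *Mach. Learn.* 45.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98.

Cattaneo, M. D., Klusowski, J. M. and Underwood, W. G. (2023). Inference with Mondrian random forests. arXiv:2310.09702.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* 31.

Geurts, P., Ernst, D. and Wehenkel, L. (2006). Extremely randomized trees. *Mach. Learn.* 63.

Ghosal, I. and Hooker, G. (2021). Boosting random forests to reduce bias; one-step boosted forest and its variance estimate. *J. Comput. Graph. Statist.* 30.

Hang, H., Huang, T., Cai, Y., Yang, H. and Lin, Z. (2021). Gradient boosted binary histogram ensemble for large-scale regression. arXiv:2106.01986.

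Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *AISTATS*.

Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *J. Amer. Statist. Assoc.* 101.

Mahler, N. (2026). Refit or average? Joint and separate ridge fits on the same randomly grown trees. arXiv:2612.48316.

Mourtada, J., Gaïffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48.

Park, B. U., Lee, Y. K. and Ha, S. (2009). $L_2$ boosting in kernel regression. *Bernoulli* 15.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Tukey, J. W. (1977). *Exploratory Data Analysis*. Addison-Wesley.

Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

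Zhang, G. and Lu, Y. (2012). Bias-corrected random forests in regression. *J. Appl. Stat.* 39.

Zhang, Y., Ji, W. and Bradic, J. (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.
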